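\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\tp}{\widetilde{p}}
\newcommand{\tM}{\widetilde{M}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Diag}{Diag}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A short proof of the gradient flow structure of micro-reversible absorbing Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a finite Markov chain with absorbing states whose transient part is irreducible and micro-reversible, such as the Moran process. Chalub, Monsaingeon, Ribeiro and Souza showed that the chain conditioned on survival is the gradient flow of a relative entropy for the discrete Wasserstein distance of Maas. This flow and the initially absorbed masses determine the original evolution. We give a short proof that quotes no result on discrete optimal transport: the metric estimates all follow from one inequality, obtained by expanding a square. As a complement, for smooth coefficients and using the known regularity of solutions, we obtain the gradient flow formulation of the conditioned Kimura equation by a direct one-dimensional computation.
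\end{abstract}

\section{Introduction}

\subsection{Background}

The Moran process, the Kimura equation and the replicator equation describe the competition of two types in a population at three different scales. The last of these has long been known to be a gradient flow \cite{Shahshahani}. In the first two, a type eventually disappears for good, so that the theory of gradient flows for irreducible reversible processes \cite{JKO,Maas,Mielke} does not apply. Chalub, Monsaingeon, Ribeiro and Souza \cite{CMRS} removed this obstacle by passing to the $Q$-process, that is, by conditioning on eternal survival.

\subsection{Gradient flow formulations and main results}

The main theorem of \cite{CMRS} is Theorem~2 of that paper. It concerns an admissible, micro-reversible chain whose law $p$ is not entirely absorbed at time zero; the definitions are recalled in Section~\ref{sec:discrete}. It asserts that the conditioned law $q$ solves
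\[
\frac{\rd q}{\rd t}=-\grad_{\W_N}H(q|\pi),
\]
where $H$ is the relative entropy and $\W_N$ is the discrete Wasserstein distance, and that $p$ can be recovered from $q$. We prove this as Theorem~\ref{thm:main}. Two points that are implicit in the original statement are explicit in ours: micro-reversibility is assumed, and the recovery uses the masses absorbed at time zero. Neither can be dropped (Remark~\ref{rmk:sharp}).

The substance of the theorem lies in the geometry. The distance $\W_N$ is an infimum over curves that may touch the boundary of the simplex, where the underlying quadratic form degenerates. One has to show that it is a distance, and that it is Riemannian in the interior. In \cite{CMRS} these facts are quoted from \cite{Maas}. Here they come from a single comparison inequality, Lemma~\ref{lem:compare}, which uses only that the logarithmic mean is monotone and homogeneous. Apart from elementary calculus and linear algebra, the only input to Theorem~\ref{thm:main} is the Perron--Frobenius theorem, which is already needed to state it.

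The gradient flow of the Kimura equation is derived only formally in \cite{CMRS}, and was made rigorous in \cite{CM}. Theorem~\ref{thm:kimura} gives a short proof of it in the form of an evolution variational inequality. There we assume smooth coefficients and a diffusion coefficient with simple zeros at the endpoints, and we quote the existence and regularity of solutions. We do not treat the time discretisations of \cite{CMRS}, nor its conditional results on large populations and vanishing diffusion.

\subsection{Outline}

Section~\ref{sec:discrete} proves the main theorem and applies it to the Moran process. Section~\ref{sec:kimura}, which is independent of it, deals with the Kimura equation. Section~\ref{sec:conclusion} has some closing comments.

\subsection{Notations}

Vectors are columns, and stochastic matrices have columns summing to one. Products, quotients, logarithms and inequalities of vectors are taken entrywise. We write $\langle\cdot,\cdot\rangle$ for the Euclidean scalar product, $\dagger$ for transposition, and $\bone=(1,\dots,1)$. The set of probability vectors in $\R^n$ is $\Delta$. Its subset of strictly positive vectors is $\Delta^\circ$, with tangent space $T=\{v:\langle v,\bone\rangle=0\}$.

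\subsection{State of the art}

Gradient structures for reversible chains were found independently in \cite{Maas,Mielke,CHLZ}. The identity with the logarithmic mean that ends our proof is that of Maas and Mielke, and the change of variables is that of \cite{CMRS}. If one \emph{defines} the metric by its tensor in the interior, these two computations suffice. A statement about $\W_N$ needs more.

To identify $\W_N$ with the Riemannian distance, the existing argument (\cite[Lemma~3.30]{Maas}, \cite[Lemma~2.9]{EM}) first enlarges the class of competitors from potentials to arbitrary fields on the edges. It then uses the concavity of the mean to make the action jointly convex, moves the curve into the interior, and projects the field back onto gradients. Finiteness of $\W_N$ on the boundary is obtained in \cite{Maas} by solving the two-point problem and comparing with it. We keep Maas's idea of mixing a curve with the equilibrium. The enlarged problem, the concavity, the projection and the two-point analysis are no longer needed.

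The inequality that replaces them is a form of Rayleigh's monotonicity law for electrical networks \cite{DS}. Its continuous analogue, and its use along segments to bound a Wasserstein distance, are in Peyre \cite[Lemma~2 and Theorem~1]{Peyre}. Segments are also used to reach the boundary in \cite{CarlenMaas}. That reversibility is necessary for an entropic gradient structure is due to Dietert \cite{Dietert}.

For the Kimura equation, Casteras and Monsaingeon \cite{CM} construct the $Q$-process, study absolutely continuous curves, the metric slope and displacement convexity, and then apply the abstract theory of \cite{AGS}. We check the variational inequality directly, by the classical method of monotone rearrangement \cite{McCann,Villani}.

\section{Absorbing Markov chains in continuous time}\label{sec:discrete}

\subsection{Admissible and micro-reversible matrices}

Let $1\le k<N-1$ and $n=N+1-k$. As in \cite{CMRS}, a stochastic matrix $M$ of size $N+1$ is \emph{admissible} if, after relabelling the states,
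\[
M=\begin{pmatrix}\tM&0\\ A&I\end{pmatrix},
\]
where $\tM$ is an irreducible $n\times n$ matrix and $A$ has no zero row. Split a probability vector as $p=(\tp,a)$, with transient part $\tp\in\R^n$ and absorbed part $a\in\R^k$. The evolution $\dot p=(M-I)p$ reads
\begin{equation}\label{eq:master}
\frac{\rd\tp}{\rd t}=(\tM-I)\tp,\qquad \frac{\rd a}{\rd t}=A\tp .
\end{equation}
By the Perron--Frobenius theorem, the spectral radius $\mu$ of $\tM$ is positive and there are strictly positive vectors $w,z$ with $\tM^\dagger w=\mu w$ and $\tM z=\mu z$. We normalise them by $\langle w,\bone\rangle=\langle w,z\rangle=1$ and set
\[
\pi=wz\in\Delta^\circ,\qquad c_{ij}=\frac{w_i\tM_{ij}z_j}{\mu}.
\]
The two eigenvector equations say that
\begin{equation}\label{eq:marginals}
\sum_jc_{ij}=\sum_jc_{ji}=\pi_i .
\end{equation}
The matrix $M$ is \emph{micro-reversible} if $c$ is symmetric. The $Q$-process of \cite{CMRS} has kernel $K_{ij}=c_{ji}/\pi_i$ and stationary law $\pi$, but it is simpler to work with $c$.

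\subsection{The conditioned dynamics}

Assume $\tp(0)\ne0$. The conditioned law and its density are
\begin{equation}\label{eq:q}
q(t)=\frac{w\,\tp(t/\mu)}{\langle w,\tp(t/\mu)\rangle},\qquad Q=\frac q\pi .
\end{equation}

\begin{lemma}\label{lem:q}
Let $M$ be admissible and $m=\langle w,\tp(0)\rangle>0$. Then $q(t)\in\Delta^\circ$ for $t>0$, and
\begin{align}
\tp(t)&=m\,e^{(\mu-1)t}\,q(\mu t)/w,\label{eq:undo}\\
\dot q_i&=\sum_jc_{ij}(Q_j-Q_i).\label{eq:ode}
\end{align}
\end{lemma}

\begin{proof}
By irreducibility, $\tp(t)=e^{-t}e^{t\tM}\tp(0)$ is strictly positive for $t>0$. Pairing \eqref{eq:master} with $w$ gives $\langle w,\tp(t)\rangle=me^{(\mu-1)t}$, hence \eqref{eq:undo}. Thus $mzQ(t)=e^{(1/\mu-1)t}\,\tp(t/\mu)$, and differentiation gives $z\dot Q=\mu^{-1}\tM(zQ)-zQ$. Multiply by $w$ and use \eqref{eq:marginals}.
\end{proof}

\subsection{The discrete Wasserstein distance}

Let now $M$ be micro-reversible. The logarithmic mean
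\[
\beta(u,v)=\int_0^1u^\theta v^{1-\theta}\,\rd\theta,\qquad u,v\ge0,
\]
is symmetric, nondecreasing in each variable and homogeneous of degree one. For $u,v>0$ it is smooth and positive, and
\begin{equation}\label{eq:log}
\beta(u,v)(\log u-\log v)=u-v .
\end{equation}
For $q\in\Delta$ and $Q=q/\pi$, define a symmetric matrix $L_q$, with range in $T$, and its quadratic form by
\begin{align*}
(L_q\psi)_i&=\sum_jc_{ij}\,\beta(Q_i,Q_j)(\psi_i-\psi_j),\\
\cE_q(\psi)&=\langle\psi,L_q\psi\rangle=\frac12\sum_{i,j}c_{ij}\,\beta(Q_i,Q_j)(\psi_i-\psi_j)^2 .
\end{align*}
Since $\pi_iK_{ij}=c_{ij}$, the following is the definition used in \cite{Maas,CMRS}, written for $q$ instead of $Q$.

\begin{definition}
A \emph{competitor} is a piecewise $C^1$ curve $[0,1]\ni\tau\mapsto q^\tau\in\Delta$, together with a measurable $\tau\mapsto\psi^\tau\in\R^n$ such that $\dot q^\tau=L_{q^\tau}\psi^\tau$ almost everywhere. Its \emph{action} is $\int_0^1\cE_{q^\tau}(\psi^\tau)\,\rd\tau$. The infimum of the action over competitors with given endpoints is $\W_N^2(q^0,q^1)$.
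\end{definition}

If $q\in\Delta^\circ$, irreducibility shows that $\cE_q$ vanishes only on constant vectors. Hence $L_q$ is a positive definite automorphism of $T$, and
\[
g_q(u,v)=\langle u,L_q^{-1}v\rangle,\qquad u,v\in T,
\]
is a smooth Riemannian metric on $\Delta^\circ$. Its norm satisfies $\|L_q\psi\|_q^2=\cE_q(\psi)$. The next lemma compares this norm with the action at another point, which may lie on the boundary.

\begin{lemma}[Comparison]\label{lem:compare}
Let $q\in\Delta$, $r\in\Delta^\circ$ and $s>0$ satisfy $r\ge sq$. Then
\[
s\,\|L_q\psi\|_r^2\le\cE_q(\psi)\qquad\text{for all }\psi\in\R^n.
\]
\end{lemma}

\begin{proof}
Choose $\varphi$ with $L_r\varphi=L_q\psi$, so that $\|L_q\psi\|_r^2=\cE_r(\varphi)=\langle\varphi,L_q\psi\rangle$. As $\beta$ is monotone and homogeneous, $s\,\cE_q\le\cE_r$. Therefore
\[
0\le\cE_q(\psi-s\varphi)=\cE_q(\psi)-2s\,\cE_r(\varphi)+s^2\cE_q(\varphi)\le\cE_q(\psi)-s\,\cE_r(\varphi).\qedhere
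\]
\end{proof}

\begin{proposition}\label{prop:riem}
On $\Delta^\circ$, $\W_N$ equals the Riemannian distance $d$ of $g$.
\end{proposition}

\begin{proof}
Recall that $d^2$ is the infimum of the energy $\int_0^1\|\dot q^\tau\|_{q^\tau}^2\,\rd\tau$ over piecewise $C^1$ curves in $\Delta^\circ$. With $\psi=L_q^{-1}\dot q$, such a curve is a competitor whose action is its energy. So $\W_N\le d$.

Conversely, take any competitor with endpoints in $\Delta^\circ$, and $0<s<1$. The curve $r^\tau=sq^\tau+(1-s)\pi$ lies in $\Delta^\circ$, with $r\ge sq$ and $\dot r=sL_q\psi$. Lemma~\ref{lem:compare} gives $\|\dot r\|_r^2\le s\,\cE_q(\psi)$, so $d^2(r^0,r^1)$ is at most the action. Let $s\to1$ and use the continuity of $d$.
\end{proof}

This is all that the proof of the main theorem uses. The same lemma also shows that $\W_N$ is a distance on the closed simplex, as we now check.

\begin{proposition}\label{prop:boundary}
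$\W_N$ is a distance on $\Delta$. If $\pi_*=\min_i\pi_i$ and $D$ is the diameter of $\Delta$ for $\|\cdot\|_\pi$, then
\[
\pi_*\|q-q'\|_\pi^2\le\W_N^2(q,q')\le36\,D\,\|q-q'\|_\pi\qquad\text{for all }q,q'\in\Delta .
\]
\end{proposition}

\begin{proof}
Constant curves and time reversal give $\W_N(q,q)=0$ and symmetry. Running two competitors of actions $\mathcal A_1,\mathcal A_2$ one after the other, in times $\theta$ and $1-\theta$, costs $\mathcal A_1/\theta+\mathcal A_2/(1-\theta)$. The infimum over $\theta$ is $(\sqrt{\mathcal A_1}+\sqrt{\mathcal A_2})^2$, which gives the triangle inequality.

Every $q\in\Delta$ satisfies $\pi\ge\pi_*q$. By Lemma~\ref{lem:compare}, $\pi_*\|\dot q\|_\pi^2\le\cE_q(\psi)$ along any competitor, and Jensen's inequality gives the lower bound.

Next let $q,r\in\Delta$ with $r\ge\epsilon\pi$, $\epsilon>0$. The curve $q^\tau=(1-\tau^2)q+\tau^2r$ has velocity $2\tau(r-q)$ and satisfies $q^\tau\ge\tau^2\epsilon\pi$. For $\tau>0$, Lemma~\ref{lem:compare} bounds its squared speed by $4\|r-q\|_\pi^2/\epsilon$. Thus
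\[
\W_N(q,r)\le2\epsilon^{-1/2}\|r-q\|_\pi .
\]
Given $\delta=\|q-q'\|_\pi>0$, take $\epsilon=\delta/D$ and $r=(1-\epsilon)q'+\epsilon\pi$. Then $\|r-q'\|_\pi\le\delta$ and $\|r-q\|_\pi\le2\delta$, so that $\W_N(q,q')\le6\delta\epsilon^{-1/2}=6\sqrt{D\delta}$.
\end{proof}

\subsection{Gradient flow formulation}

By Proposition~\ref{prop:riem}, the gradient $\grad_{\W_N}$ is the gradient for $g$. The relative entropy is $H(q|\pi)=\sum_iq_i\log(q_i/\pi_i)$.

\begin{theorem}\label{thm:main}
Let $M$ be admissible and micro-reversible. Let $p=(\tp,a)$ solve \eqref{eq:master}, where $p(0)$ is a probability vector with $\tp(0)\ne0$, and define $q$ by \eqref{eq:q}.
\begin{enumerate}[(i)]
\item For every $t>0$ we have $q(t)\in\Delta^\circ$ and
\begin{equation}\label{eq:gf}
\frac{\rd q}{\rd t}=-\grad_{\W_N}H(q|\pi).
\end{equation}
\item The curve $q$ and the vector $a(0)$ determine $p$. Explicitly, $\tp$ is given by \eqref{eq:undo}, and
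\begin{equation}\label{eq:recover}
m=\frac{1-\sum_la_l(0)}{\sum_iq_i(0)/w_i},\qquad a(t)=a(0)+A\int_0^t\tp(u)\,\rd u .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $F$ be smooth on the positive orthant, with Euclidean gradient $\nabla F$. For $v\in T$ we have $g_q(L_q\nabla F,v)=\langle\nabla F,v\rangle$, so $\grad_{\W_N}F=L_q\nabla F$. Since $\nabla H=\log Q+\bone$ and $L_q\bone=0$, identity \eqref{eq:log} gives
\[
\big(\grad_{\W_N}H\big)_i=(L_q\log Q)_i=\sum_jc_{ij}(Q_i-Q_j).
\]
Thus \eqref{eq:gf} is the same equation as \eqref{eq:ode}, and Lemma~\ref{lem:q} proves (i). In \eqref{eq:recover}, the first formula says that $p(0)=(mq(0)/w,\,a(0))$ has mass one, and the second is \eqref{eq:master} integrated in time.
\end{proof}

\begin{remark}\label{rmk:sharp}
The vector $a(0)$ is needed in (ii). Indeed, for a given $q(0)$, every $a(0)\ge0$ of mass less than one defines through \eqref{eq:recover} an initial law, and all these laws produce the same curve $q$. If the chain starts in the transient states, then $q$ alone determines $p$.

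Micro-reversibility is needed to define $\W_N$, and no other metric can do without it. The argument is Dietert's \cite{Dietert}. Suppose that \eqref{eq:ode} is the gradient flow of $H$ for a continuous Riemannian metric on $\Delta^\circ$. Write the inverse metric as a symmetric matrix $G_q$ with $G_q\bone=0$, so that $(c-\Diag\pi)Q=-G_q\log Q$. Insert $Q=\bone+\epsilon u$ with $\langle\pi,u\rangle=0$, divide by $\epsilon$ and let $\epsilon\to0$. This gives $(c-\Diag\pi)u=-G_\pi u$. The same identity holds for $u=\bone$, so $c$ is symmetric. This fails, for instance, for the admissible matrix with $k=1$ in which $2\tM$ is a cyclic permutation of three states.
\end{remark}

\subsection{The Moran process}

An admissible matrix with tridiagonal $\tM$ is always micro-reversible. To see this, sum $\sum_j(c_{ij}-c_{ji})=0$ over $i\le l$: all that remains is $c_{l,l+1}=c_{l+1,l}$.

The Moran process on $\{0,\dots,N\}$ moves from $j$ to $j+1$ with probability $(1-j/N)\,\mathsf s_j$, moves to $j-1$ with probability $(j/N)(1-\mathsf s_j)$, and otherwise stays at $j$. Here $\mathsf s_0=0$ and $\mathsf s_N=1$. If $N\ge4$ and $0<\mathsf s_j<1$ for $0<j<N$, its matrix is admissible with $k=2$ and $\tM$ is tridiagonal. Theorem~\ref{thm:main} therefore applies.

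\section{The Kimura equation}\label{sec:kimura}

\subsection{Background}\label{ssec:kimura-background}

Let $\Theta,V\in C^\infty([0,1])$, where $\Theta$ is positive in $(0,1)$ and has simple zeros at $0$ and $1$. Let $\kappa>0$ and $\nu=\kappa/2$. The Kimura equation is $\partial_tp=\cL p$, with
\[
\cL f=\nu\,\partial_x^2(\Theta f)+\partial_x(\Theta f\,\partial_xV)=\nu\,\partial_x\big(e^{-V/\nu}\partial_x(\Theta e^{V/\nu}f)\big).
\]
We quote the following facts from \cite{CS}, in the form given in \cite[Definition~3.1 and Lemma~3.2]{CM}. Their normalisation $\nu=1$ is reached by rescaling $t$ and $V$.
\begin{itemize}
\item Each probability measure $p_0$ on $[0,1]$ is the initial value of a unique weakly continuous, measure-valued solution $p_t$, the test functions being unrestricted at the endpoints.
\item For $t>0$, the restriction of $p_t$ to $(0,1)$ has a nonnegative density $\tp\in C^\infty((0,\infty)\times[0,1])$, which solves $\partial_t\tp=\cL\tp$.
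\item The principal eigenfunction $z$, with $\cL z=-\lambda z$, is smooth and strictly positive on $[0,1]$.
\end{itemize}
We assume that $p_0((0,1))>0$. The strong maximum principle then gives $\tp>0$ for $t>0$ and $0<x<1$.

Put $w=C\,\Theta e^{V/\nu}z$, with $C$ chosen so that $\pi=wz$ is a probability density. The formal adjoint of $\cL$ is $\cL^\dagger\zeta=\nu\Theta e^{V/\nu}\partial_x(e^{-V/\nu}\partial_x\zeta)$, so $w$ is its positive Dirichlet eigenfunction, as in \cite{CMRS}. Set
\[
m=\int w\,\rd p_0,\qquad Q=\frac{e^{\lambda t}\,\tp}{mz},\qquad q=\pi Q .
\]
The product rule gives the counterpart of \eqref{eq:ode}:
\begin{equation}\label{eq:pde}
\partial_tq=w\big(\cL(zQ)-Q\,\cL z\big)=\frac\nu C\,\partial_x\big(e^{-V/\nu}w^2\,\partial_xQ\big)=\nu\,\partial_x(\Theta\pi\,\partial_xQ).
\end{equation}
The flux vanishes at both endpoints, so the mass of $q_t$ is constant. As $t\to0$, $q_t$ tends weakly to the probability measure $wp_0/m$. Hence $q_t=w\tp/\int w\tp$ is the conditioned law of \cite{CMRS}.

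\subsection{Entropy and distance}

For a probability measure $r$ on $[0,1]$, let $\cH(r)=\nu\int\log(\rd r/\rd\pi)\,\rd r$ if $r\ll\pi$, and $\cH(r)=+\infty$ otherwise. In the coordinate
\[
y=\int_0^x\Theta(\xi)^{-1/2}\,\rd\xi\in[0,\ell],\qquad\ell<\infty,
\]
the Shahshahani distance is the Euclidean one. The associated quadratic Wasserstein distance $\W$ between two measures is therefore the $L^2(0,1)$ distance between their quantile functions in this coordinate \cite[Theorem~2.18]{Villani}. From now on primes denote $\partial_y=\sqrt\Theta\,\partial_x$. We write $\pi\,\rd x=e^{-U}\rd y$, so that
\[
e^{-U}=\Theta^{3/2}h,\qquad h=Cz^2e^{V/\nu},
\]
and $h$ is a smooth, strictly positive function of $x\in[0,1]$.

\begin{lemma}
The number $\alpha=\inf_{(0,\ell)}U''$ is finite.
\end{lemma}

\begin{proof}
Since $\partial_y^2=\Theta\,\partial_x^2+\frac12(\partial_x\Theta)\,\partial_x$, we have
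\[
U''=\frac{3(\partial_x\Theta)^2}{4\Theta}-\frac32\,\partial_x^2\Theta-(\log h)''.
\]
The first term is nonnegative and the other two are bounded.
\end{proof}

\subsection{Gradient flow formulation}

A continuous curve satisfying the inequality below is, by definition, a gradient flow of $\cH$ for $\W$ in the sense of evolution variational inequalities \cite{AGS,MS}.

\begin{theorem}\label{thm:kimura}
Under the assumptions of Subsection~\ref{ssec:kimura-background}, for all $t>0$ and all $r$ with $\cH(r)<\infty$,
\[
\frac12\frac{\rd}{\rd t}\W^2(q_t,r)+\frac{\nu\alpha}2\,\W^2(q_t,r)\le\cH(r)-\cH(q_t).
\]
\end{theorem}

\begin{proof}
In the coordinate $y$, let $\rho=\Theta^{3/2}hQ$ and $F_t$ be the density and the distribution function of $q_t$. The function $\rho$ is $C^1$ on $[0,\ell]$, positive inside and zero at the endpoints. Both $\rho'$ and $\rho U'$ are bounded, locally uniformly in $t>0$. Integrating \eqref{eq:pde} gives
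\[
\partial_tF_t=\nu e^{-U}Q'=\nu(\rho'+\rho U').
\]
Let $Y$ be the quantile function of $r$. The nondecreasing map $S=Y\circ F_t$ sends $q_t$ to $r$, and $\W^2(q_t,r)=\int(S-y)^2\rho\,\rd y$.

We first differentiate the distance. Integrate $\frac12(X-Y)^2=\frac12Y^2+\int_0^X(y-Y)\,\rd y$ over $(0,1)$, with $X=F_t^{-1}$. By Fubini's theorem,
\[
\frac12\W^2(q_t,r)=\frac12\int_0^1Y^2\,\rd s+\int_0^\ell\int_{F_t(y)}^1\big(y-Y(s)\big)\,\rd s\,\rd y .
\]
The function $Y$ is bounded, and it is continuous at $F_t(y)$ for all but countably many $y$. Dominated convergence and an integration by parts give
\begin{align}
\frac1{2\nu}\frac{\rd}{\rd t}\W^2(q_t,r)&=\int_0^\ell(S-y)(\rho'+\rho U')\,\rd y\notag\\
&\le\int_0^\ell\big(1-S'+(S-y)U'\big)\rho\,\rd y .\label{eq:dW}
\end{align}
There are no boundary terms because $\rho$ vanishes at the endpoints. The inequality comes from dropping the singular part of the nonnegative measure $\rd S$.

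We now compare the entropies. Let $\sigma$ and $G$ be the density and the distribution function of $r$. Then $G\circ S=F_t$, so $S$ maps $(0,\ell)$ into itself. The equality $G'=\sigma$ holds $r$-almost everywhere, hence at $S(y)$ for almost every $y$. The chain rule gives $\sigma(S)S'=\rho$ almost everywhere. Consequently
\begin{align*}
\frac{\cH(r)-\cH(q_t)}\nu&=\int_0^\ell\big(-\log S'+U(S)-U(y)\big)\rho\,\rd y\\
&\ge\int_0^\ell\Big(1-S'+(S-y)U'+\frac\alpha2(S-y)^2\Big)\rho\,\rd y ,
\end{align*}
by $-\log u\ge1-u$ and $U''\ge\alpha$. Together with \eqref{eq:dW}, this is the claim.
\end{proof}

\begin{remark}
For the replicator equation $\dot x=-\Theta\,\partial_xV$ no conditioning is needed. In the coordinate $y$ it reads $\dot y=-V'(y)$, which is Shahshahani's observation \cite{Shahshahani}, and $V''$ has a finite lower bound $\alpha_0$. The flow preserves order, so the quantile function $X_t$ of a transported law $p_t$ solves the same equation. Hence, for every probability measure $r$ with quantile function $Y$,
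\[
\frac12\frac{\rd}{\rd t}\W^2(p_t,r)=\int_0^1V'(X_t)(Y-X_t)\,\rd s\le\int V\rd r-\int V\rd p_t-\frac{\alpha_0}2\W^2(p_t,r).
\]
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For an admissible, micro-reversible chain, the symmetric matrix $c$ carries both the conditioned dynamics and the geometry. Lemma~\ref{lem:compare} is then applied three times: to move curves into the interior, to bound the distance from below, and to join points of the boundary. Since concavity is never used, Propositions~\ref{prop:riem} and~\ref{prop:boundary} hold with the same proofs for any symmetric, nondecreasing, $1$-homogeneous function $\beta\ge0$ that is smooth and positive on $(0,\infty)^2$. The logarithmic mean is singled out only by \eqref{eq:log}, which ties the metric to the entropy.

\end{document}
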